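\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cB}{\mathcal B}
\newcommand{\cN}{\mathcal N}
\newcommand{\dd}{\mathrm d}
\newcommand{\ii}{\mathrm i}
\newcommand{\one}{\mathbf 1}
\newcommand{\tX}{\widetilde X}
\newcommand{\eps}{\varepsilon}
\newcommand{\deq}{\coloneqq}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sign}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

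\title{Exact knockoffs for dense graphical models\\ at every temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Model-X knockoffs turn any learning algorithm into a feature selection method with finite-sample control of the false discovery rate, provided that knockoff variables can be generated. For graphical models, the general exact sampler takes time exponential in the treewidth. We construct exact knockoffs in expected polynomial time for models on the complete graph, with bounded discrete or continuous variables and interactions of any order. The only condition on the dense interactions is a spectral bound, which need not be small. In every coordinate, the knockoffs are optimal up to a dimension-free factor, both in their distance from the original feature and in how hard they make it to reconstruct. The result covers mixed $p$-spin glasses, tensor Ising models and edge--triangle random graphs at every fixed temperature. The main tool is a positive Hubbard--Stratonovich transform for interactions of order higher than two. We obtain it by running the heat equation backward on the logarithm of the density.
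\end{abstract}

\section{Introduction}

Consider a response $Y$ and features $X=(X_1,\dots,X_d)$ with a known law $\pi$. We wish to find the features that carry information about $Y$ beyond what the other features provide, without a model for $Y$ given $X$. The knockoff filter \citep{BC15,CFJL18} does this by comparing each feature with a synthetic control. A random vector $\tX$, generated without looking at $Y$, is an \emph{exact knockoff} of $X$ if
\begin{equation}\label{eq:swap}
(X,\tX)_{\mathrm{swap}(j)}\overset{\mathrm{law}}{=}(X,\tX)\qquad\text{for every } j\in[d]\,,
\end{equation}
where $\mathrm{swap}(j)$ exchanges $X_j$ and $\tX_j$. Under \eqref{eq:swap}, the filter controls the false discovery rate (FDR) for any importance score and any sample size.

The choice $\tX=X$ satisfies \eqref{eq:swap} and discovers nothing. Useful knockoffs must be far from the features. They should also make it hard to reconstruct $X_j$ from $(X_{-j},\tX)$ \citep{SJ22}. Both requirements are limited by
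\[
v_j\deq \E\Var(X_j\mid X_{-j})\,.
\]
We call $\tX$ \emph{$\gamma$-efficient} if
\begin{equation}\label{eq:eff}
\E\Var(X_j\mid X_{-j},\tX)\ge\gamma\,v_j\qquad\text{for every } j\in[d]\,.
\end{equation}

\citet{CFJL18} list the construction of knockoffs for non-Gaussian features first among their open questions. \citet{BCJW21} give an exact sampler for graphical models that uses $O(d\,2^w)$ density evaluations, where $w$ is the treewidth. They also show that a black-box sampler valid for all densities needs a number of evaluations exponential in the number of coordinates that it changes. \citet{SJ22} ask for exact knockoffs of minimal reconstructability beyond the Gaussian case. When all features interact, the treewidth is $d-1$, and a polynomial budget lets treewidth methods change only $O(\log d)$ coordinates. This leaves two questions about dense models.
\begin{enumerate}[label=(\alph*)]
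\item \textbf{Existence:} Are there exact knockoffs whose efficiency does not vanish as $d$ grows?
\item \textbf{Computation:} If so, can they be sampled exactly in polynomial time?
\end{enumerate}

For pairwise interactions there is a classical tool. If $U$ is a quadratic form of small operator norm, the Hubbard--Stratonovich transform \citep{Hub59} gives another quadratic polynomial $G$ with
\begin{equation}\label{eq:HS}
e^{U(x)}=\int e^{G(y)}\,\varphi(y-x)\,\dd y\,,
\end{equation}
where $\varphi$ is the standard Gaussian density. The integrand factorizes over the coordinates of $x$. The features are therefore independent given the auxiliary variable $y$, and a second conditional draw is a knockoff. The identity comes from completing a square, which is no longer possible for cubic $U$.

\subsection{Contributions}

We answer both questions positively for distributions of the form
\begin{equation}\label{eq:model}
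\pi(\dd x)\propto\exp\Bigl(H(x)+\sum_{I\in\mathcal I}\psi_I(x_I)\Bigr)\prod_{j=1}^d\mu_j(\dd x_j)\,.
\end{equation}
The $\mu_j$ are arbitrary probability measures on $[-1,1]$. The dense part $H$ is a polynomial of any degree whose Hessian has norm at most $L$ on a complex ball of radius $2\sqrt d$. The factors $\psi_I$ have total strength at most $\lambda$ at each coordinate. Neither $L$ nor $\lambda$ has to be small.

\paragraph*{Exact knockoffs with dimension-free efficiency}
Every such $\pi$ has exact knockoffs of efficiency $\gamma=c\,e^{-\lambda}L^{-4}$, with $c$ an absolute constant (Theorem~\ref{thm:main}). This is a comparison with the best knockoffs for the given distribution, and it holds in all coordinates at once. In a linear model, the filter then finds every signal with $|\beta_j|\,v_j$ above a constant multiple of $\sqrt{(\log d)/n}$ (Corollary~\ref{cor:power}).

\paragraph*{A higher-order Hubbard--Stratonovich transform}
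Theorem~\ref{thm:HS} extends \eqref{eq:HS} to polynomials of arbitrary degree, up to a constant factor that is uniform in $x$ and in the dimension. The uniformity allows one rejection step to remove the error entirely.

\paragraph*{Exact sampling in polynomial time}
The knockoffs can be drawn in expected polynomial time (Theorem~\ref{thm:alg}). The algorithm uses bounded unbiased estimates of the function $G$ and never evaluates it. It also never samples from $\pi$. This matters because the class \eqref{eq:model} contains models that cannot be sampled efficiently unless $\mathsf{NP}=\mathsf{RP}$ \citep{SS14}.

\paragraph*{Limits}
Section~\ref{sec:beyond} shows that some power of $L$ must be lost. It also shows that a Hessian bound at real points alone does not allow efficient black-box sampling. Our constants and exponents are far too large for practical use, and we make no attempt to optimize them.

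\subsection{Related work}

\paragraph*{Constructing knockoffs}
Exact samplers are known for Gaussian vectors \citep{CFJL18}, hidden Markov models \citep{SSC19}, certain Bayesian networks \citep{GGZ19}, and models of small treewidth \citep{BCJW21}. On sparse graphs one can also freeze a separating set of coordinates \citep{BCJW21,HJ20}. \citet{BDLPR23} study knockoffs that come from conditional independence given a latent variable. They take this variable to be part of the model, whereas we must construct it from a given $\pi$. Approximate knockoffs and their error rates are studied by \citet{RSC20}, \citet{BCS20} and \citet{FGLX25}. To our knowledge, the literature contains no exact construction with non-vanishing efficiency for the cubic spin glass, even without a bound on running time.

\paragraph*{Auxiliary fields and tree expansions}
The quadratic transform underlies results on spin systems under spectral conditions, such as those of \citet{BB19}. We handle the factors $\psi_I$ with the auxiliary variables of \citet{ES88}. Our series for $G$ is a tree expansion of a viscous Hamilton--Jacobi equation in the manner of \citet{BK87}, here with negative variance. We bound it with the method of \citet{Nag42} for the Cauchy--Kovalevskaya theorem. Its randomized form is a branching representation, as in \citet{McK75} and \citet{HOTTW19}.

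\paragraph*{Exact simulation}
Rejection sampling of paths with unbiased estimates goes back to \citet{BR05}, and the use of a second, defensive proposal to \citet{Hes95}. We also use Bernoulli factories \citep{NP05,Hub16}. Coins with exponential odds were constructed by \citet{DHKN17}.

\subsection{Notation}

We write $[d]=\{1,\dots,d\}$, and $x_S$, $x_{-S}$ for the coordinates in and outside $S$. The principal submatrix of $A$ on $S$ is $A_S$. On $\CC^d$, $|z|$ is the Euclidean norm, $\|\cdot\|$ is the operator norm, and $z\cdot z'=\sum_jz_jz_j'$ is bilinear. For a $k$-linear form on $\R^d$, $\|\cdot\|$ is the supremum over real unit vectors. The density of $\cN(0,\tau I)$ is $\varphi_\tau$, and $\varphi=\varphi_1$. The coefficient of $\sigma^k$ in a polynomial $F$ is $[\sigma^k]F$. The letters $c,C$ and the notation $O(\cdot)$ refer to absolute constants.

\section{Exact knockoffs through conditional independence}\label{sec:theory}

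Throughout, $\pi$ has the form \eqref{eq:model}, $H$ is a polynomial with real coefficients, and $\mathcal I$ is a family of subsets of $[d]$. For some $L\ge1$ and $\lambda\ge0$, we assume a spectral bound and a width bound:
\begin{gather}
\|\nabla^2H(z)\|\le L\qquad\text{for all } z\in\CC^d\text{ with } |z|\le2\sqrt d\,,\tag{\textbf{S}}\label{ass:S}\\
\psi_I\ge0\qquad\text{and}\qquad\sum_{I\ni j}\sup\psi_I\le\lambda\quad\text{for all } j\in[d]\,.\tag{\textbf{W}}\label{ass:W}
\end{gather}
The sign condition on $\psi_I$ is a normalization. External fields are unrestricted, since they can be absorbed into the $\mu_j$. Proofs for this section are in Appendix~\ref{app:theory}, except for that of Theorem~\ref{thm:HS}, which is in Appendix~\ref{app:alg}.

\subsection{Existence and optimality}

Call a random variable $Z$ a \emph{decoupling} of $X$ if $X_1,\dots,X_d$ are independent given $Z$. The exactness in part (i) below is Theorem~12 of \citet{BDLPR23}.

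\begin{proposition}[From decouplings to knockoffs]\label{prop:basic}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Let $Z$ be a decoupling, and let $\tX$ be a conditionally independent copy of $X$ given $Z$. Then $\tX$ is an exact knockoff, and
\[
\E\Var(X_j\mid X_{-j},\tX)\ge\E\Var(X_j\mid Z)=\tfrac12\,\E(X_j-\tX_j)^2\,.
\]
\item Every exact knockoff satisfies $\E\Var(X_j\mid X_{-j},\tX)\le v_j$ and $\E(X_j-\tX_j)^2\le4v_j$.
\end{enumerate}
\end{proposition}

We therefore want a variable that removes all dependence among the features while revealing little about any one of them.

\begin{theorem}[Dimension-free efficiency]\label{thm:main}
Under \eqref{ass:S} and \eqref{ass:W}, there is a decoupling $Z$ of $X\sim\pi$ such that
\[
\E\Var(X_j\mid Z)\ge\gamma\,v_j\quad\text{for all } j\in[d]\,,\qquad\gamma\deq c\,e^{-\lambda}L^{-4}\,.
\]
In particular, $\pi$ has exact $\gamma$-efficient knockoffs.
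\end{theorem}

By Proposition~\ref{prop:basic}(ii), no exact knockoff improves the reconstruction error of any coordinate by more than a factor $1/\gamma$. None improves $\E(X_j-\tX_j)^2$ by more than a factor $2/\gamma$.

\subsection{Decoupling via a higher-order Hubbard--Stratonovich transform}\label{sec:construction}

The next result treats weak interactions. For a dimension $m\ge1$, put
\[
R\deq200\,,\qquad\varrho\deq R\sqrt m\,,\qquad\cB\deq\{y\in\R^m:|y|\le2\varrho\}\,.
\]

\begin{theorem}[Higher-order transform]\label{thm:HS}
There is an absolute constant $\eps\in(0,1)$ with the following property. Let $U$ be a real polynomial in $m$ variables such that
\begin{equation}\tag{\textbf{U}}\label{ass:U}
U(0)=0\,,\quad\nabla U(0)=0\,,\quad\|\nabla^2U(z)\|\le\eps\ \text{ for all } z\in\CC^m\text{ with }|z|\le6\varrho\,.
\end{equation}
Then there is a real polynomial $G$, with $\|\nabla^2G\|\le1/2$ on $\cB$, such that
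\[
\tfrac16\,e^{U(x)}\le\int_{\cB}e^{G(y)}\,\varphi(y-x)\,\dd y\le4\,e^{U(x)}\qquad\text{for all } x\in[-1,1]^m\,.
\]
\end{theorem}

The values of $U$ can be of order $m$, while the error in the exponent is of order one. It follows that
\begin{equation}\label{eq:kernel}
K(x,\dd y)\deq\frac1{2e^2}\,e^{G(y)-U(x)}\,\varphi(y-x)\,\one_{\cB}(y)\,\dd y
\end{equation}
has total mass between $1/100$ and $1$ for every $x\in[-1,1]^m$. To \emph{draw from} $K(x,\cdot)$ means to return a point with this sub-probability law, and to report failure with the remaining probability.

To reduce a general $H$ to weak interactions, we freeze most of the coordinates. Freezing at random makes the Hessian nearly constant in the coordinates that remain. The following lemma then makes its off-diagonal part small. It combines a weighted version of the column selection argument of \citet{BT91} and \citet{Tro09} with multiplicative weights \citep{FS97}.

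\begin{lemma}[Fractional paving]\label{lem:paving}
Let $A$ be a real symmetric $k\times k$ matrix with zero diagonal and $\|A\|\le1$, and let $\eta\in(0,1]$. In time polynomial in $k$ and $1/\eta$, one can draw a set $S\subseteq[k]$ such that $\|A_S\|\le\eta$ always, and $\PP(j\in S)\ge c\eta^2$ for every $j$.
\end{lemma}

The decoupling $Z$ consists of everything revealed in the following four steps. Let $\rho\deq(\eps/(28RL))^2$.
\begin{enumerate}[label=\textbf{Step \arabic*.},leftmargin=*]
\item Declare each $I\in\mathcal I$ active, independently, with probability $1-e^{-\psi_I(X_I)}$. Reveal the active sets and the coordinates of $X$ that they contain. For each revealed coordinate, replace $\mu_j$ by the point mass at $X_j$.
\item If $\rho d<1$, choose one coordinate uniformly, reveal all the others, and stop. Otherwise choose a uniform set $T\subseteq[d]$ of size $\lfloor\rho d\rfloor$, and reveal $T$ and $X_{-T}$.
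\item Let $A\deq(\nabla^2H(0_T,X_{-T}))_T$. Apply Lemma~\ref{lem:paving} to $(A-\diag A)/(2L)$ with $\eta=\eps/(4L)$, which gives $S\subseteq T$. Reveal $S$ and $X_{-S}$. Stop if $S$ is empty.
\item For $z\in\CC^S$, set
\begin{equation}\label{eq:U}
U(z)\deq H(z,X_{-S})-H(0_S,X_{-S})-\nabla_SH(0_S,X_{-S})\cdot z-\frac12\sum_{j\in S}A_{jj}z_j^2\,.
\end{equation}
Draw $V$ from $K(X_S,\cdot)$ and reveal it. If the draw fails, reveal this and reveal $X_S$.
\end{enumerate}
We will check that \eqref{eq:U} satisfies \eqref{ass:U}. After a successful draw, the factor $e^{-U(x)}$ in \eqref{eq:kernel} cancels all remaining interaction. The cancellation is exact, whatever the error in Theorem~\ref{thm:HS}.

\subsection{Examples}

\paragraph*{Tensor models}
Let $H(x)=\sum_{k\ge2}T_k[x,\dots,x]$ be a finite sum of symmetric $k$-linear forms. Splitting complex arguments into real and imaginary parts costs a factor $\sqrt2$ for each argument. Hence \eqref{ass:S} holds with
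\begin{equation}\label{eq:tensor}
L=1+\sum_{k\ge2}k^2\,3^k\,d^{k/2-1}\,\|T_k\|\,.
\end{equation}
The condition $\|T_k\|=O(d^{1-k/2})$ says that the $k$-th term is $O(d)$ on the sphere of radius $\sqrt d$, which is the usual mean-field scaling. For $k=2$ it covers every Ising model whose coupling matrix has bounded operator norm. It also covers the tensor Curie--Weiss term $\beta d^{1-k}(\sum_jx_j)^k$.

\paragraph*{Mixed $p$-spin glasses}
Take
\[
H(x)=\sum_{k=2}^p\beta_k\,d^{-(k-1)/2}\sum_{i_1,\dots,i_k}g_{i_1\cdots i_k}\,x_{i_1}\cdots x_{i_k}
\]
with independent standard Gaussian couplings. By the usual net argument, a Gaussian $k$-tensor has norm at most $C_k\sqrt d$ with probability at least $1-e^{-d}$. So, with high probability, $L$ is bounded in terms of $p$ and the $\beta_k$ alone. This includes the low-temperature phase.

\paragraph*{Random graphs}
In the edge--triangle model on $n$ vertices, the $d=\binom n2$ features are the entries of an adjacency matrix $\mathsf A$, and $H=(\beta/n)\tr\mathsf A^3$. Bounding the trace of a product by Frobenius norms gives $\|T_3\|=O(|\beta|/n)$. Thus $L=O(1+|\beta|)$.

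\medskip
Any Markov random field of bounded degree and bounded couplings can be added to these examples through \eqref{ass:W}. We close the section with a consequence for feature selection.

\begin{corollary}[Power in a linear model]\label{cor:power}
Assume \eqref{ass:S} and \eqref{ass:W}, and let $d\ge2$. We observe $2n$ independent copies of $(X,Y)$, where $Y=\beta\cdot X+\zeta$, the noise $\zeta$ is centered and independent of $X$, and $Y$ has sub-Gaussian norm at most $\varsigma$. There are exact knockoffs and a knockoff$+$ filter with FDR at most $q$ for which the following holds. If $\beta$ has at least $1/q$ nonzero entries, and each of them satisfies
\[
|\beta_j|\,v_j\ge C\,e^{\lambda}L^4\,\varsigma\sqrt{(\log d)/n}\,,
\]
then all of them are selected with probability at least $1-1/d$.
\end{corollary}

\section{Polynomial-time sampling via unbiased estimation}\label{sec:alg}

We work in the real arithmetic model that is customary for exact simulation. Arithmetic, elementary functions, and uniform and Gaussian draws have unit cost. So does one evaluation of a factor $\psi_I$. So does one draw from a univariate law proportional to $e^{P}\mu_j$ with $P$ a polynomial, which is elementary for finite alphabets. The polynomial $H$ is given by a division-free arithmetic circuit of size $\mathsf s$, for example by its list of monomials.

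\begin{theorem}[Exact sampling]\label{thm:alg}
Assume \eqref{ass:S} and \eqref{ass:W}. Given $X$ and the bound $L$, the knockoffs of Theorem~\ref{thm:main} can be sampled exactly, in expected time polynomial in $d$, $L$, $\mathsf s$ and $|\mathcal I|$.
\end{theorem}

Only Step~4 is difficult. In this section $U$ satisfies \eqref{ass:U}, and
\[
\kappa\deq18R^2\eps\le1\,.
\]
No implied constant depends on $\eps$, and we choose $\eps$ last, so that $\kappa$ is a small absolute constant. Proofs are in Appendix~\ref{app:alg}.

\subsection{Running the heat equation backward}

Suppose that $g(0,\cdot)=U$ and
\begin{equation}\label{eq:HJ}
\mathcal Hg\deq\partial_tg+\tfrac12\Delta g+\tfrac12\nabla g\cdot\nabla g=0\,.
\end{equation}
Then $e^{g(t,x+B_t)}$ is a local martingale for a Brownian motion $B$, so $g(1,\cdot)$ is the natural candidate for $G$. This initial value problem is ill-posed. It does, however, have a formal power series solution in $t$, and $O(\log m)$ terms turn out to be enough. Listing their monomials could take superpolynomial time, so we estimate the terms instead.

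\begin{proposition}[A random approximate solution]\label{prop:series}
There is a random real polynomial $\hat g(t,z)$ of bounded degree, with mean $g\deq\E\hat g$, such that:
\begin{enumerate}[label=(\roman*)]
\item always, $\hat g(0,\cdot)=U$ and $|\hat g(t,z)|\le2\kappa m$ for all complex $|t|\le4$ and $|z|\le4\varrho$;
\item $|\mathcal Hg|\le C\kappa$ on $[0,1]\times\cB$;
\item a circuit for $\hat g$ can be drawn in time polynomial in $m$ and in the size of a circuit for $U$.
\end{enumerate}
\end{proposition}

We define $G\deq g(1,\cdot)$. Since $\varrho\ge\sqrt m$, part (i) and Cauchy's estimates give
\begin{equation}\label{eq:derivs}
\|\partial_t^a\nabla^b\hat g\|\le C\kappa\,m^{1-b/2}\qquad\text{on }[0,1]\times\cB\,,\quad a\le2\,,\ b\le3\,.
\end{equation}
The same bounds hold for $g$.

\subsection{Rejection sampling on paths}

The mass of $K(x,\cdot)$ is unknown and depends on $x$, yet the sampler must succeed with exactly this probability. We achieve this by passing to paths. Let $M\deq(Rm)^6$ and $\tau\deq1/M$. Let $\mathsf W$ be the law of the random walk $y_0=x,y_1,\dots,y_M$ whose steps $u_i=y_{i+1}-y_i$ are independent $\cN(0,\tau I)$. Define the measure
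\[
\dd\mathsf T\deq e^{G(y_M)-U(x)}\,\one_{\cB}(y_M)\,\dd\mathsf W\,.
\]
The endpoint marginal of $\mathsf T/(2e^2)$ is $K(x,\cdot)$. Call a path \emph{regular} if
\[
|y_l-y_i|\le\varrho\sqrt{(l-i)\tau}\qquad\text{for all }0\le i<l\le M\,.
\]
A regular path stays in $\cB$. We use one proposal for regular paths and another for the rest.

\paragraph*{The guided proposal}
At step $i$, draw fresh independent copies $\hat g,\hat g'$. Evaluating at $(i\tau,y_i)$, set
\[
\hat b\deq\nabla\hat g\,,\qquad\hat A\deq\nabla^2\hat g-\tfrac12(\nabla\hat g-\nabla\hat g')(\nabla\hat g-\nabla\hat g')^\top\,.
\]
If $y_i\notin\cB$, set both to zero. The second term of $\hat A$ compensates for the variance of $\hat b$. By \eqref{eq:derivs}, $\tau\|\hat A\|\le1/2$. Draw
\[
u_i\sim\cN\bigl(\tau(I-\tau\hat A)^{-1}\hat b,\ \tau(I-\tau\hat A)^{-1}\bigr)\,.
\]
Let $\hat q_i$ be the ratio of this Gaussian density to $\varphi_\tau$. Let $q_i$ be the mean of $\hat q_i$ over $\hat g,\hat g'$, with $y_i$ fixed. The resulting path law $\mathsf Q_1$ has density $\prod_iq_i(u_i)$ with respect to $\mathsf W$.

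\paragraph*{The defensive proposal}
Draw a path from $\mathsf W$ and a uniform pair $i<l$. Draw $w\sim\cN(0,(l-i)\tau I)$, and add $w/(l-i)$ to each of $u_i,\dots,u_{l-1}$. This doubles the covariance of $y_l-y_i$ and preserves the law of the path given $y_l-y_i$. The resulting law $\mathsf Q_2$ therefore has density
\[
r\deq\binom{M+1}2^{-1}\sum_{i<l}2^{-m/2}\exp\Bigl(\frac{|y_l-y_i|^2}{4(l-i)\tau}\Bigr)
\]
with respect to $\mathsf W$.

\begin{proposition}[Domination]\label{prop:dom}
If $\kappa$ is small enough, then for every $x\in[-1,1]^m$:
\begin{enumerate}[label=(\roman*)]
\item on every regular path, $\bigl|G(y_M)-U(x)-\sum_i\log q_i(u_i)\bigr|\le1$, and $|\hat q_i(u_i)-1|\le1/4$ for every realization of $\hat q_i$;
\item on every other path, $r\ge e^m$;
\item a path drawn from $\mathsf Q_1$ is regular with probability at least $1/2$.
\end{enumerate}
\end{proposition}

The sampler picks $k\in\{1,2\}$ uniformly and draws a path from $\mathsf Q_k$. It fails if $k=1$ and the path is irregular, or if $k=2$ and the path is regular. Otherwise it returns $y_M$ with probability $e^{-2}\,\dd\mathsf T/\dd\mathsf Q_k$. We cannot compute this probability, but we can estimate its logarithm without bias, and that is enough.

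\begin{lemma}[An exponential coin]\label{lem:coin}
Let $J\ge1$ be a known integer. Suppose that we can draw independent copies of a random variable $\hat w\in[-J,J]$ with unknown mean $w\le-1$. Then a coin of bias exactly $e^w$ can be flipped using $O(J^2)$ copies and operations in expectation.
\end{lemma}

\section{Going beyond the spectral condition}\label{sec:beyond}

We have constructed exact knockoffs, optimal up to a constant, for dense models of any order. We now describe two obstacles to stronger statements. Proofs are in Appendix~\ref{app:beyond}.

\subsection{Dependence on the interaction strength}

\begin{proposition}[A loss of order $1/L$]\label{prop:L}
Fix $L\ge1$. Let each $\mu_j$ be uniform on $\{\pm1\}$, and let $H(x)=-\frac L{2d}(\sum_jx_j)^2$, which satisfies \eqref{ass:S}. Then, as $d\to\infty$, exact knockoffs have efficiency at most $4/(1+L)+o(1)$.
\end{proposition}

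The best exponent of $1/L$ in Theorem~\ref{thm:main} thus lies between $1$ and $4$. We do not know its value.

\subsection{Smoothness at real points}

Our sampler uses $H$ away from the support of $\pi$, and \eqref{ass:S} constrains it at complex points. The next result extends the black-box lower bound of \citet{BCJW21} to densities whose logarithm has a bounded real Hessian.

\begin{proposition}[A query lower bound]\label{prop:query}
Let each $\mu_j$ be uniform on $[-1,1]$, and let $\mathcal I$ be empty. Consider a sampler that accesses $H$ only by querying its value and derivatives at real points. Suppose that it is exact for every smooth $H$ with $\|\nabla^2H\|\le1$ on $\R^d$. If it makes $Q$ queries on average when $H=0$, then in that case
\[
\E|X-\tX|^2\le C\log(2+Q)\,.
\]
\end{proposition}

When $H=0$ we have $\sum_jv_j=d/3$, so constant efficiency requires $e^{\Omega(d)}$ queries.

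Two natural cases are not covered by our results. The first is unbounded features. The second is the range of diluted spin glasses between \eqref{ass:S} and \eqref{ass:W}, such as a cubic model in which each feature takes part in $\sqrt d$ interactions of size $d^{-1/4}$.

\appendix

\section{Proofs from Section~\ref{sec:theory}}\label{app:theory}

\begin{proof}[Proof of Proposition~\ref{prop:basic}]
(i) Given $Z$, the $2d$ coordinates of $(X,\tX)$ are independent, and $X_j$ and $\tX_j$ have the same law. This gives \eqref{eq:swap} and the equality. For the inequality, further conditioning on $Z$ can only decrease the mean conditional variance, and $\Var(X_j\mid X_{-j},\tX,Z)=\Var(X_j\mid Z)$.

(ii) The first bound follows from the same monotonicity. By \eqref{eq:swap}, $(\tX_j,X_{-j})$ has the law of $(X_j,X_{-j})$. So both $X_j$ and $\tX_j$ lie at $L^2$ distance $\sqrt{v_j}$ from $\E[X_j\mid X_{-j}]$, and the triangle inequality gives the second bound.
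\end{proof}

For the paving lemma, let $\|B\|_{\infty\to1}$ be the maximum of $x^\top By$ over sign vectors $x,y$. We use two known facts about a symmetric matrix $B$ with zero diagonal.

First, if $\Omega$ contains each index independently with probability $\theta$, then
\begin{equation}\label{eq:RV}
\E\|B_\Omega\|_{\infty\to1}\le C\Bigl(\theta^2\,\|B\|_{\infty\to1}+\theta^{3/2}\sum_j|Be_j|\Bigr)\,.
\end{equation}
This is the cut-norm decay theorem of \citet{RV07}; the cut norm is within a factor $4$ of $\|\cdot\|_{\infty\to1}$.

Second, by semidefinite duality and Grothendieck's inequality \citep[see][]{AN06},
\begin{equation}\label{eq:Groth}
\min\{\tr D: D\text{ diagonal},\ D\succeq B\}=\max\{\tr(B\Gamma):\Gamma\succeq0,\ \Gamma_{jj}=1\}\le2\,\|B\|_{\infty\to1}\,.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:paving}]
Let $\theta=c_0\eta^2$ for a small absolute constant $c_0$.

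\textbf{One weight vector.} Fix a probability vector $w$ on $[k]$ with positive entries, and let $B_{ij}\deq\sqrt{w_iw_j}\,A_{ij}$. Then $\|B\|_{\infty\to1}\le1$. By Cauchy--Schwarz,
\[
\sum_j|Be_j|\le\Bigl(\sum_{i,j}w_iA_{ij}^2\Bigr)^{1/2}\le1\,.
\]
Draw $\Omega$ as in \eqref{eq:RV}. Solve the minimization in \eqref{eq:Groth} for $B_\Omega$ and for $-B_\Omega$. Feasible points within $\theta^{3/2}$ of the optimum can be found in polynomial time. Both are nonnegative, because $B$ has zero diagonal. Their sum $D$ therefore satisfies $-D\preceq B_\Omega\preceq D$ and $\E\tr D\le C\theta^{3/2}$.

Let $S\deq\{j\in\Omega:D_{jj}\le\eta w_j\}$. Then $\pm B_S\preceq\eta\diag(w_S)$, which means $\|A_S\|\le\eta$. Also $w(\Omega\setminus S)\le\tr D/\eta$. For small $c_0$ this gives
\[
\E\,w(S)\ge\theta-C\theta^{3/2}/\eta\ge\theta/2\,.
\]

\textbf{All coordinates.} Repeat this for $n_0\deq\lceil8\log(2k)/\theta\rceil$ rounds. In round $t$ use weights $w^t_j\propto2^{-n_j}$, where $n_j$ counts the earlier sets containing $j$, and call the output $S_t$. Round $t$ multiplies $\sum_j2^{-n_j}$ by $1-w^t(S_t)/2$. The final counts therefore satisfy
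\[
2^{-n_j}\le k\exp\Bigl(-\frac12\sum_tw^t(S_t)\Bigr)\,.
\]
Taking logarithms and expectations gives $\E n_j\ge n_0\theta/4-\log k\ge n_0\theta/8$. Output $S_t$ for a uniformly random $t$.
\end{proof}

The next two observations track how much variance survives each step. If $p$ is a law on $[-1,1]$, $a\ge a_0>0$ is a bounded function, and $p^a$ is the law proportional to $a\,p$, then
\begin{equation}\label{eq:reweight}
\Bigl(\int a\,\dd p\Bigr)\Var(p^a)=\min_{s_0}\int(s-s_0)^2\,a(s)\,p(\dd s)\ge a_0\Var(p)\,.
\end{equation}

\begin{lemma}\label{lem:channel}
Let $\|\nabla^2G\|\le1/2$ on $\cB$, and fix $j$ and $x_{-j}$. Let $k_s$ be the probability density on $\cB$ proportional to $e^{G(y)}\varphi(y-(s,x_{-j}))$. If $X_j$ takes values in $[-1,1]$ and $V\sim k_{X_j}$ given $X_j$, then $\E\Var(X_j\mid V)\ge e^{-8}\Var(X_j)$.
\end{lemma}

\begin{proof}
Write $k_s(y)=e^{sy_j-\Psi(s)}k_0(y)$. For every real $s$, the density $k_s$ is $\frac12$-strongly log-concave on a convex set. The Brascamp--Lieb variance inequality gives $0\le\Psi''\le2$. Hence, for $s,s',s''\in[-1,1]$,
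\[
\int_{\cB}\frac{k_sk_{s''}}{k_{s'}}=e^{\Psi(s+s''-s')+\Psi(s')-\Psi(s)-\Psi(s'')}\le e^{2|s-s'|\,|s''-s'|}\le e^8\,.
\]
Let $p$ be the law of $X_j$, and let $\bar k\deq\int k_{s''}\,p(\dd s'')$. By Cauchy--Schwarz,
\[
1=\Bigl(\int_{\cB}k_s\Bigr)^2\le\int_{\cB}\frac{k_sk_{s'}}{\bar k}\,\int_{\cB}\frac{k_s\bar k}{k_{s'}}\le e^8\int_{\cB}\frac{k_sk_{s'}}{\bar k}\,.
\]
The claim now follows from Bayes' rule, which gives
\[
\E\Var(X_j\mid V)=\frac12\iint(s-s')^2\Bigl(\int_{\cB}\frac{k_sk_{s'}}{\bar k}\Bigr)p(\dd s)\,p(\dd s')\,.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $Z_k$ be the information revealed up to and including Step $k$.

\textbf{Step 1.} The joint law of $X$ and the active family is proportional to
\[
e^{H(x)}\prod_{I\text{ active}}\bigl(e^{\psi_I(x_I)}-1\bigr)\prod_j\mu_j(\dd x_j)\,.
\]
The middle product involves only revealed coordinates. So, given $Z_1$, the law of $X$ is proportional to $e^H\prod_j\mu_j$ with the updated $\mu_j$.

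Given $X_{-j}$, the states of the sets $I\not\ni j$ are independent of $X_j$ and of the other states. Given $X$, no set containing $j$ is active with probability at least $e^{-\lambda}$. Applying \eqref{eq:reweight} to this event gives
\begin{equation}\label{eq:step1}
\E\Var(X_j\mid X_{-j},Z_1)\ge e^{-\lambda}v_j\,.
\end{equation}

\textbf{Steps 2 and 3.} Suppose first that $\rho d<1$. At most one coordinate stays hidden, so $Z$ is a decoupling. Coordinate $j$ is chosen with probability $1/d>\rho$, independently of everything else, and the theorem follows from \eqref{eq:step1}.

Now let $\rho d\ge1$, so that $\PP(j\in T)\ge\rho/2$. Given $Z_1$, the set $S$ is a function of $T$, $X_{-T}$ and independent randomness. Hence the law of $X_S$ given $Z_3$ is its law given $(Z_1,X_{-S})$ for that fixed set $S$. This law is proportional to
\begin{equation}\label{eq:reduced}
e^{U(x_S)}\prod_{j\in S}\nu_j(\dd x_j)\,,
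\end{equation}
where $\nu_j$ is $\mu_j$ tilted by the linear and diagonal terms removed in \eqref{eq:U}. When $j\in T$, the vector $X_{-T}$ is a function of $X_{-j}$, and Lemma~\ref{lem:paving} selects $j$ with conditional probability at least $c\eta^2$. Therefore
\begin{equation}\label{eq:step3}
\E\Var(X_j\mid X_{-j},Z_3)\ge c\rho\eta^2\,\E\Var(X_j\mid X_{-j},Z_1)\,.
\end{equation}

\textbf{The polynomial $U$ satisfies \eqref{ass:U}.} Clearly $U(0)=0$ and $\nabla U(0)=0$. Let $m=|S|$ and $x^\circ\deq(0_T,X_{-T})$. The complex ball of radius $\sqrt d$ around $x^\circ$ lies in the domain of \eqref{ass:S}. The Schwarz lemma, applied on complex lines through $x^\circ$, gives
\[
\|\nabla^2H(x^\circ+h)-\nabla^2H(x^\circ)\|\le2L\,|h|/\sqrt d\qquad\text{for }|h|\le\sqrt d\,.
\]
If $|z|\le6R\sqrt m$, then $(z,X_{-S})$ is within $6R\sqrt m+\sqrt{|T|}\le7R\sqrt{\rho d}$ of $x^\circ$. Since
\[
\nabla^2U(z)=\bigl(\nabla^2H(z,X_{-S})-\nabla^2H(x^\circ)\bigr)_S+(A-\diag A)_S\,,
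\]
we obtain $\|\nabla^2U(z)\|\le14RL\sqrt\rho+2L\eta=\eps$.

\textbf{Step 4.} Multiply \eqref{eq:reduced} by \eqref{eq:kernel}. Given $Z_3$, success, and $V=y$, the law of $X_S$ is proportional to
\begin{equation}\label{eq:product}
\prod_{j\in S}e^{-(y_j-x_j)^2/2}\,\nu_j(\dd x_j)\,.
\end{equation}
After a failure, the conditional law of $X$ is a point mass. In both cases it is a product, so $Z=Z_4$ is a decoupling.

Now condition on $(Z_3,X_{-j})$, with $j\in S$. The probability of success is at least $1/100$ for every value of $X_j$. Given success and $X_j$, the variable $V$ has the density $k_{X_j}$ of Lemma~\ref{lem:channel}. By that lemma and \eqref{eq:reweight},
\[
\E\Var(X_j\mid Z)=\E\Var(X_j\mid X_{-j},Z)\ge\frac{e^{-8}}{100}\,\E\Var(X_j\mid X_{-j},Z_3)\,.
\]
Combine this with \eqref{eq:step1} and \eqref{eq:step3}, and note that $\rho\eta^2$ is an absolute constant times $L^{-4}$.
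\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:power}]
Use $\tX=X$ in the first $n$ rows and the knockoffs of Theorem~\ref{thm:main} in the other $n$. Let $h_j(x)\deq x_j-\E[X_j\mid X_{-j}=x_{-j}]\in[-2,2]$. Define
\[
a_j\deq\frac1n\sum_{i\le n}h_j\Bigl(\frac{X^{(i)}+\tX^{(i)}}2\Bigr)Y^{(i)}\,,\qquad
b_j\deq\frac1n\sum_{i>n}\bigl(X^{(i)}_j-\tX^{(i)}_j\bigr)Y^{(i)}\,,
\]
and $W_j\deq\sgn(a_j)\,b_j$. Swapping column $j$ flips the sign of $W_j$ and changes no other statistic. The knockoff$+$ filter selects $\{j:W_j\ge t\}$ for the smallest $t$ among the nonzero $|W_j|$ such that
\[
1+\#\{j:W_j\le-t\}\le q\,\#\{j:W_j\ge t\}\,.
\]
Its FDR is at most $q$ \citep{CFJL18}.

We have $\E a_j=\beta_jv_j$. By \eqref{eq:swap}, $\E[(X_j-\tX_j)X_l]=0$ for $l\ne j$, so $\E b_j=\beta_j\,\E\Var(X_j\mid Z)$. All summands have sub-Gaussian norm at most $2\varsigma$. With probability at least $1-1/d$, every $a_j$ and $b_j$ is therefore within $t_0\deq C\varsigma\sqrt{(\log d)/n}$ of its mean. On this event, $|W_j|\le t_0$ off the support of $\beta$. On the support, the assumption gives $\gamma|\beta_j|v_j>2t_0$, so $W_j>t_0$. The smallest $W_j$ on the support is then an admissible threshold, and the whole support is selected.
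\end{proof}

\section{Proofs from Section~\ref{sec:alg}}\label{app:alg}

\subsection{The random series}

\begin{proof}[Proof of Proposition~\ref{prop:series}]
Equation \eqref{eq:HJ} has a unique formal solution $\sum_nt^nG_n$ with $G_0=U$. Its coefficients are the polynomials
\begin{equation}\label{eq:recursion}
G_{n+1}=-\frac1{2(n+1)}\Bigl(\Delta G_n+\sum_{a+b=n}\nabla G_a\cdot\nabla G_b\Bigr)\,.
\end{equation}

\textbf{An unbiased estimate of $G_n$.} Define random real polynomials $F_n(\sigma,z)$ by $F_0(\sigma,z)\deq U(z+\sigma\xi)$ and
\begin{equation}\label{eq:branch}
F_{n+1}(\sigma,z)\deq-\frac1{2(n+1)}\sum_{a+b=n}\bigl(\nabla F_a\cdot\nabla F'_b\bigr)\bigl(\sigma\sqrt\alpha,\ z+\sigma\sqrt{1-\alpha}\,\xi\bigr)\,.
\end{equation}
Gradients are taken in the second argument. At every use of these formulas, $\xi\sim\cN(0,I_m)$, the variable $\alpha$ has density $(n+1)\alpha^n$ on $[0,1]$, and the $F_a,F_b'$ are fresh copies. All of these are independent.

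Changing the sign of every $\xi$ shows that $\E F_n$ is even in $\sigma$. Hence
\[
f_n(t,z)\deq t^n\,\E F_n(\ii\sqrt t,z)
\]
is a polynomial in $(t,z)$. On polynomials, $e^{-t\Delta/2}P(z)=\E P(z+\ii\sqrt t\,\xi)$. Thus $f_0=e^{-t\Delta/2}U$. Taking expectations in \eqref{eq:branch} and substituting $s=t\alpha$ gives
\[
f_{n+1}(t,\cdot)=-\frac12\int_0^te^{-(t-s)\Delta/2}\sum_{a+b=n}\nabla f_a(s,\cdot)\cdot\nabla f_b(s,\cdot)\,\dd s\,.
\]
So $(\partial_t+\frac12\Delta)f_0=0$ and $(\partial_t+\frac12\Delta)f_{n+1}=-\frac12\sum_{a+b=n}\nabla f_a\cdot\nabla f_b$. Since $t^n$ divides $f_n$, the sum $\sum_nf_n$ is a formal power series, and it solves \eqref{eq:HJ} with initial value $U$. Comparing coefficients, we obtain
\[
G_n=\E\widehat G_n\,,\qquad\widehat G_n(z)\deq\sum_{l=0}^n(-1)^{n-l}\,[\sigma^{2(n-l)}]F_l(\sigma,z)\,.
\]

\textbf{A bound on $F_n$.} Attach to each $F_n$ a list of \emph{shifts}. The only shift of $F_0$ is $\xi$. The shifts of $F_{n+1}$ are the vectors $\sqrt{1-\alpha}\,\xi+\sqrt\alpha\,\zeta$, where $\zeta$ runs over the shifts of the copies in \eqref{eq:branch}. By induction, $F_n$ has at most $3^n$ shifts, and each of them is a standard Gaussian vector.

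Define the \emph{margin} of $F_n$ at a complex point $(\sigma,z)$ as $6\varrho-\max_\zeta|z+\sigma\zeta|$, the maximum being over its shifts. The margin is $1$-Lipschitz in $z$. Each copy in \eqref{eq:branch} is evaluated at a point where its margin is at least that of $F_{n+1}$.

Let $c_0\deq6\eps\varrho$ and $c_{n+1}\deq e\sum_{a+b=n}c_ac_b$. We claim that, for all $\delta>0$ and at all points of margin at least $\delta$,
\begin{equation}\label{eq:nagumo}
|\nabla F_n|\le c_n\,\delta^{-n}\,,\qquad\|\nabla^2F_n\|\le e\,(n+1)\,c_n\,\delta^{-n-1}\,.
\end{equation}
For $n=0$ both bounds follow from \eqref{ass:U}, since $\delta\le6\varrho$. For $n\ge1$, the first bound implies the second. Indeed, Cauchy's estimate on a disc of radius $\delta/(n+1)$ gives
\[
\|\nabla^2F_n\|\le\frac{n+1}\delta\,c_n\Bigl(\frac{n\delta}{n+1}\Bigr)^{-n}\le e\,(n+1)\,c_n\,\delta^{-n-1}\,.
\]
If both bounds hold up to $n$, then differentiating \eqref{eq:branch} gives
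\[
|\nabla F_{n+1}|\le\frac{e\,(n+2)}{2(n+1)}\sum_{a+b=n}c_ac_b\,\delta^{-n-1}\le c_{n+1}\,\delta^{-n-1}\,.
\]
This proves \eqref{eq:nagumo}.

The Catalan recursion gives $c_n\le c_0(4ec_0)^n$. Also, \eqref{eq:branch} and \eqref{eq:nagumo} give $|F_{n+1}|\le c_{n+1}\delta^{-n}$, and \eqref{ass:U} gives $|F_0|\le18\eps\varrho^2=\kappa m$. Taking $\delta=\varrho$ and using $24e\le66$, we conclude that
\begin{equation}\label{eq:Fbound}
|F_n|\le\kappa m\,(66\eps)^n\qquad\text{at all points of margin at least }\varrho\,.
\end{equation}

\textbf{A bound on $\widehat G_n$.} Let $N\deq\lceil\log_2m\rceil+1$, and note that $N\le m$. Let $\Lambda$ be the largest norm of a shift of $F_0,\dots,F_N$. If $|z|\le4\varrho$ and $|\sigma|\le\varrho/\Lambda$, all margins are at least $\varrho$. Cauchy's estimate in $\sigma$ and \eqref{eq:Fbound} give, for $n\le N$,
\begin{equation}\label{eq:Gbound}
\sup_{|z|\le4\varrho}|\widehat G_n(z)|\le\kappa m\sum_{l=0}^n(66\eps)^l\,(\Lambda/\varrho)^{2(n-l)}\le\kappa m\,\bigl(66\eps+\Lambda^2/\varrho^2\bigr)^n\,.
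\end{equation}
A union bound gives $\E e^{\Lambda^2/4}\le3^{N+1}2^{m/2}\le e^{3m}$. Using $s^{2m}\le(8m/e)^{2m}e^{s/4}$ for $s\ge0$, and Markov's inequality, we get
\[
\|\Lambda^2\|_{L^{2m}}\le14m\le\varrho^2/16\,,\qquad\PP(\Lambda>\varrho/4)\le e^{3m-R^2m/64}\le e^{-2m}\,.
\]
Since $66\eps\le1/16$ and $n\le m$, the right side of \eqref{eq:Gbound} has $L^2$ norm at most $\kappa m\,8^{-n}$. On the ball $|z|\le4\varrho$ we therefore have
\begin{equation}\label{eq:means}
|G_n|\le\kappa m\,8^{-n}\,,\qquad\bigl|\E\bigl[\widehat G_n\one\{\Lambda>\varrho/4\}\bigr]\bigr|\le\kappa m\,8^{-n}e^{-m}\le\kappa\,8^{-n}\,.
\end{equation}

\textbf{Proof of (i).} Define
\[
\hat g(t,z)\deq U(z)+\one\{\Lambda\le\varrho/4\}\sum_{n=1}^Nt^n\,\widehat G_n(z)\,.
\]
By \eqref{eq:Gbound}, the coefficient of $t^n$ is always at most $\kappa m\,8^{-n}$ in modulus on $|z|\le4\varrho$. Summing over $n$ gives (i).

\textbf{Proof of (ii).} Let $\bar g\deq\sum_{n\le N}t^nG_n$. By \eqref{eq:recursion},
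\[
\mathcal H\bar g=\frac12\,t^N\Delta G_N+\frac12\sum_{\substack{a,b\le N\\a+b\ge N}}t^{a+b}\,\nabla G_a\cdot\nabla G_b\,.
\]
On $\cB$, Cauchy's estimates and \eqref{eq:means} give $|\nabla G_n|\le\kappa\sqrt m\,8^{-n}$ and $|\Delta G_n|\le2\kappa m\,8^{-n}$. Since $m\le2^N$ and $(N+1)^2\le4^N$, it follows that $|\mathcal H\bar g|\le2\kappa$ on $[0,1]\times\cB$.

By \eqref{eq:means}, $|g-\bar g|\le2\kappa$ for complex $|t|\le4$ and $|z|\le4\varrho$. On $[0,1]\times\cB$, the time derivative and the Laplacian of $g-\bar g$ are thus $O(\kappa)$, and its gradient is $O(\kappa/\sqrt m)$. As $|\nabla\bar g|=O(\kappa\sqrt m)$, we get $|\mathcal Hg-\mathcal H\bar g|=O(\kappa)$.

\textbf{Proof of (iii).} A circuit for the full gradient of a polynomial can be built from a circuit for the polynomial, with a constant-factor increase in size \citep{BS83}. The circuit sizes $\mathsf s_n$ of the $F_n$ therefore satisfy $\mathsf s_{n+1}\le C\sum_{a\le n}(\mathsf s_a+m)$. Hence $\mathsf s_n\le C^n(\mathsf s_0+m)$, which is polynomial for $n\le N$. The coefficients in $\sigma$ are extracted by computing modulo $\sigma^{2N+1}$, at the cost of a factor $O(N^2)$.
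\end{proof}

\subsection{The path estimates}

\begin{proof}[Proof of Proposition~\ref{prop:dom}]
(i) Put $\omega\deq Rm\sqrt\tau$, so that $\omega\le1$ and $M\omega^3=1$. Fix a step $i$ of a regular path and write $u=u_i$. Then $|u|\le R\sqrt{m\tau}=\omega/\sqrt m$. By \eqref{eq:derivs}, $|\hat b|=O(\kappa\sqrt m)$ and $\|\hat A\|=O(\kappa m)$. The Gaussian density ratio is
\begin{align*}
\log\hat q_i(u)&=\hat b\cdot u+\tfrac12u^\top\hat Au+\tfrac12\log\det(I-\tau\hat A)-\tfrac\tau2\,\hat b^\top(I-\tau\hat A)^{-1}\hat b\\
&=\hat b\cdot u+\Bigl[\tfrac12u^\top\hat Au-\tfrac\tau2\bigl(\tr\hat A+|\hat b|^2\bigr)\Bigr]+O(\kappa\tau^2m^3)\,.
\end{align*}
The three terms on the last line are $O(\kappa\omega)$, $O(\kappa\omega^2)$ and $O(\kappa\omega^3)$. In particular $|\hat q_i(u)-1|\le1/4$ for small $\kappa$. Exponentiating, with $\hat\Gamma\deq\hat A+\hat b\hat b^\top$,
\[
\hat q_i(u)=1+\hat b\cdot u+\tfrac12\bigl(u^\top\hat\Gamma u-\tau\tr\hat\Gamma\bigr)+O(\kappa\omega^3)\,.
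\]
All error bounds hold for every realization. By construction, $\E\hat b=\nabla g$ and $\E\hat\Gamma=\nabla^2g+\nabla g\,\nabla g^\top$, where $g$ is evaluated at $(i\tau,y_i)$. Taking expectations and then logarithms gives
\[
\log q_i(u)=\nabla g\cdot u+\tfrac12u^\top\nabla^2g\,u-\tfrac\tau2\bigl(\Delta g+|\nabla g|^2\bigr)+O(\kappa\omega^3)\,.
\]
On the other hand, $\cB$ is convex, so Taylor's formula and \eqref{eq:derivs} give
\[
g((i+1)\tau,y_{i+1})-g(i\tau,y_i)=\nabla g\cdot u+\tfrac12u^\top\nabla^2g\,u+\tau\,\partial_tg+O(\kappa\omega^3)\,.
\]
Here we used that $m^{-1/2}|u|^3$, $\tau\sqrt m\,|u|$ and $\tau^2m$ are each at most $\omega^3$.

The last two displays differ by $\tau\,\mathcal Hg+O(\kappa\omega^3)$. This is $O(\kappa/M)$ by Proposition~\ref{prop:series}(ii). Summing over the $M$ steps, and using $g(0,x)=U(x)$, gives
\[
G(y_M)-U(x)-\sum_i\log q_i(u_i)=O(\kappa)\,.
\]

(ii) We have $\binom{M+1}2\le M^2\le e^{12Rm}$. On an irregular path, one term of the sum defining $r$ has exponent at least $R^2m/4$. Hence $r\ge e^{-12Rm}\,2^{-m/2}\,e^{R^2m/4}\ge e^m$.

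(iii) Write the guided steps as
\[
u_i=\tau(I-\tau\hat A)^{-1}\hat b+\sqrt\tau\,(I-\tau\hat A)^{-1/2}\xi_i\,,
\]
with independent standard Gaussian vectors $\xi_i$. Consider the event that $|\xi_i+\dots+\xi_{l-1}|\le\frac12\varrho\sqrt{l-i}$ for all $i<l$. It fails with probability at most $e^{12Rm}\,2^{m/2}\,e^{-R^2m/16}$, which is less than $1/2$ for $R=200$. On this event,
\[
|u_i-\sqrt\tau\,\xi_i|=O\bigl(\kappa\tau\sqrt m+\kappa\tau^{3/2}m\varrho\bigr)\le\tfrac12\,\tau\varrho
\]
for small $\kappa$. Since $(l-i)\tau\le\sqrt{(l-i)\tau}$, the path is regular.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:HS}]
Take $G=g(1,\cdot)$. For small $\kappa$, the Hessian bound follows from \eqref{eq:derivs}, and Proposition~\ref{prop:series}(i) gives
\begin{equation}\label{eq:crude}
|\hat g(1,y)-U(x)|\le m\quad\text{and}\quad|G(y)-U(x)|\le m\qquad\text{for } y\in\cB\,.
\end{equation}
The integral in the theorem equals $e^{U(x)}$ times the total mass of $\mathsf T$. By Proposition~\ref{prop:dom} and \eqref{eq:crude},
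\begin{equation}\label{eq:dom}
e^{-1}\mathsf Q_1\le\mathsf T\le e\,\mathsf Q_1\ \text{ on regular paths}\,,\qquad\mathsf T\le\mathsf Q_2\ \text{ on irregular paths}\,.
\end{equation}
With Proposition~\ref{prop:dom}(iii), the mass of $\mathsf T$ lies in $[\frac1{2e},e+1]\subset[\frac16,4]$.
\end{proof}

\subsection{The acceptance step}

We use the linear Bernoulli factory of \citet{Hub16} in the following form. Given flips of a coin of unknown bias $p\le1/3$, one can flip a coin of bias $2p$, with an expected cost bounded by an absolute constant.

\begin{proof}[Proof of Lemma~\ref{lem:coin}]
Draw $P\sim\mathrm{Poisson}(2)$ and copies $\hat w_1,\dots,\hat w_P$. Return heads with probability $\prod_{i\le P}(\hat w_i+J)/(2J)$. By the generating function of the Poisson law, this coin has bias $e^{w/J-1}$.

Now run a lazy walk on $\mathbb Z$ from $0$. In each round, with probability $1/2$, flip this coin and move up on heads. Otherwise move down with probability $e^{-1}$. Each round produces a move with probability at least $1/(2e)$, and the odds of up against down are $e^{w/J}$. By the gambler's ruin formulas, the walk reaches $\pm J$ after at most $J^2$ moves on average, and the odds of $J$ against $-J$ are $e^w$.

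This gives a coin of bias $p=e^w/(1+e^w)\le1/3$, and hence a coin of bias $2p$. Finally,
\[
e^w=\frac p{1-p}=\sum_{k\ge1}2^{-k}(2p)^k\,.
\]
So we draw $k\ge1$ with probability $2^{-k}$, and return heads if $k$ flips of the $2p$-coin all show heads.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Steps 1--3 take polynomial time by Lemma~\ref{lem:paving}. Given $Z$, the knockoff requires at most $d$ univariate draws, by \eqref{eq:product}. It remains to analyze the path sampler used in Step~4.

By \eqref{eq:dom}, its acceptance probabilities are at most one. The accepted paths have law $\mathsf T/(2e^2)$, because branch $k=1$ supplies the regular part of this measure and branch $k=2$ supplies the rest. So the sampler draws exactly from $K(x,\cdot)$. Both proposals take polynomial time, by Proposition~\ref{prop:series}(iii). We implement the acceptance with fresh randomness, given the path.

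For a regular path from $\mathsf Q_1$, the required probability is $e^w$, where
\[
w=G(y_M)-U(x)-\sum_i\log q_i(u_i)-2\le-1\,.
\]
We estimate $G(y_M)$ by $\hat g(1,y_M)$. To estimate $-\log q_i(u_i)=\sum_{k\ge1}(1-q_i(u_i))^k/k$, draw $k\ge1$ with probability $2^{-k}$. Then draw $k$ independent copies of $\hat q_i$, and return
\[
\frac{2^k}k\prod_{l=1}^k\bigl(1-\hat q_i^{(l)}(u_i)\bigr)\,.
\]
This is unbiased, uses two copies on average, and has modulus at most one by Proposition~\ref{prop:dom}(i). With \eqref{eq:crude}, we obtain an unbiased estimate of $w$ bounded by $m+M+2$. Lemma~\ref{lem:coin} applies.

For an irregular path from $\mathsf Q_2$, we fail if $y_M\notin\cB$. Otherwise the required probability is
\[
\frac{e^m}r\cdot e^{G(y_M)-U(x)-m-2}\,.
\]
The first factor is explicit, and it is at most one by Proposition~\ref{prop:dom}(ii). For the second, use Lemma~\ref{lem:coin} and \eqref{eq:crude} with $J=2m+2$.

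In both cases the expected number of estimates and the expected cost of each are polynomial. Wald's identity completes the proof.
\end{proof}

\section{Proofs from Section~\ref{sec:beyond}}\label{app:beyond}

In both proofs, let $X'$ be obtained by choosing $X'_j$ from the two values $X_j,\tX_j$ by independent fair coins. If $\tX$ is an exact knockoff, then $X'\sim\pi$.

\begin{proof}[Proof of Proposition~\ref{prop:L}]
Given $(X,\tX)$, the sum $\sum_jX'_j$ has variance $|X-\tX|^2/4$. So $\gamma$-efficient knockoffs satisfy
\[
\gamma\sum_jv_j\le\E|X-\tX|^2\le4\Var\Bigl(\sum_jX_j\Bigr)\,.
\]
The functions $e^{-Ls^2/2}$ and $s^2e^{-Ls^2/2}$ are bounded and continuous. The central limit theorem therefore gives $\Var(\sum_jX_j)/d\to1/(1+L)$. In particular the local field $-\frac Ld\sum_{i\ne j}X_i$ tends to zero in probability. Hence the common value of the $v_j$ tends to one.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:query}]
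All probabilities refer to the run with $H=0$, whose feature law we call $\pi_0$. Let $\mathcal Q$ be the set consisting of $X$ and the query points. Let $D$ be the distance from $X'$ to $\mathcal Q$.

\textbf{Exactness forces $D$ to be small.} Fix a smooth radial function $\chi$ that equals $1$ on the unit ball and vanishes outside the ball of radius $2$. Its Hessian has norm at most an absolute constant $C_0$. For $y\in\R^d$ and $s>0$, the function
\[
H_y(x)\deq-\frac{s^2}{C_0}\,\chi\Bigl(\frac{x-y}s\Bigr)
\]
belongs to the class. Write the corresponding feature law as $\pi_y=e^{H_y}\pi_0/\mathsf Z_y$.

On the event $\{|X'-y|\le s,\ D>3s\}$, every point of $\mathcal Q$ is farther than $2s$ from $y$. With the same input and random choices, the run under $H_y$ is then identical, and $H_y(X)=0$. Under $H_y$, the vector $X'$ has law $\pi_y$. Writing $B(y,s)$ for the closed ball, we get
\[
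\PP\bigl(|X'-y|\le s,\ D>3s\bigr)\le\mathsf Z_y\,\pi_y(B(y,s))=e^{-s^2/C_0}\,\pi_0(B(y,s))\,.
\]
Integrating over $y$ gives $\PP(D>3s)\le e^{-s^2/C_0}$. Hence $\E D^2\le9C_0$.

\textbf{Few queries force $D$ to be large.} Condition on the run, and let $\delta\deq X-\tX$. For any point $z$ and any $j$, at least one of $X_j,\tX_j$ is at distance at least $|\delta_j|/2$ from $z_j$. Thus $|X'-z|^2\ge\frac14\sum_j\epsilon_j\delta_j^2$ for independent fair bits $\epsilon_j$. Since $|\delta_j|\le2$, Hoeffding's inequality shows that $|X'-z|\le|\delta|/4$ has conditional probability at most $e^{-|\delta|^2/32}$.

If $|\delta|^2\ge32\log(2|\mathcal Q|)$, a union bound gives $D>|\delta|/4$ with conditional probability at least $1/2$. Therefore, by Jensen's inequality,
\[
\E|\delta|^2\le32\,\E\log(2|\mathcal Q|)+32\,\E D^2\le32\log(2Q+2)+288\,C_0\,.\qedhere
\]
\end{proof}

\end{document}
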